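# Cryptoeconomic Security for Data Availability Committees under Binding and Revocable Bribes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tas and Boneh gave a slashing contract for data availability committees and proved it optimal among symmetric one-slot contracts that pay no rewards. Suppose an attack needs $m\ge2$ risk-neutral nodes, each with $\Delta$ coins to lose. A briber with $p_0\le m\Delta$ coins then makes their contract fail with probability $p_0/(m\Delta)$.

We give a $T$-slot contract, in the same synchronous model and still without rewards, that keeps this guarantee when accepting a bribe binds a node. When bribed nodes remain free to renege, it fails with probability at most $(p_0/((m-1)\Delta))^T$, whereas the one-slot contract gains almost nothing. This bound is optimal among all $T$-slot contracts without rewards, up to an additive $\Delta$ in the budget.

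For binding bribes and risk-neutral nodes, we show that no self-financing contract improves on the Tas–Boneh bound by more than the ratio of the collateral to $\Delta$. We also find the exact failure probability of their contract under nonincreasing absolute risk aversion, solving the non-convex program that they left open. Finally, for risk-neutral nodes that may renege, we determine the largest budget against which self-financing contracts can make failure arbitrarily unlikely. The answer is exact when posting is cheap, and tight up to the same ratio in general.

## 1 Introduction

A data availability committee (DAC) stores the data of a Layer 2 system on $N$ staked nodes. A client needs responses, called *clues*, from $k$ of them. If the nodes ignore it, the client sends its query to a contract, which can slash the nodes that do not post a clue on chain. The adversary controls $f$ nodes and has $p_0$ coins for bribes. To make the query fail, it must silence
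$$m=N-f-k+1$$
rational nodes. Each node has collateral $p_s$ and pays $p_w$ to post, so silence costs a fully slashed node $\Delta=p_s-p_w$.

The main theorem of Tas and Boneh [1] identifies an optimal contract among those that last one slot, treat the nodes symmetrically, and pay no rewards. For risk-neutral nodes and $p_0\le m\Delta$, it fails with probability
$$q^*=\frac{p_0}{m\Delta}.$$
Thus a thousandth of the price of the attack buys a one-in-a-thousand chance of success. For risk-averse nodes, they express the failure probability as a non-convex program and bound it from both sides.

**Two kinds of bribes.** The attack in [1] is a lottery. Nodes take a small payment in return for a promise to sacrifice their collateral if a coin says so. The promise is enforced by a custodian or by repeated play. We call such bribes *binding*.

We also study *revocable* bribes. The adversary still commits to its payments, which may depend on the entire execution, and it may send private, correlated instructions. However, every node keeps control of its actions. This describes bribery through a smart contract, which can pay a node for silence but cannot stop it from posting.

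Revocability alone barely helps. We show that the contract of [1] still fails with probability at least $(p_0-\Delta)/((m-1)\Delta)$.

**The DAC protocol.** Our contract agrees with that of [1] if $k$ clues arrive in the first slot. Otherwise it stays open for up to $T$ slots, and it pardons late nodes as long as the number of clues does not exceed $k$. This puts the same collateral to work in every slot. For risk-neutral nodes, $m\ge 2$ and $\Delta\le p_0\le m\Delta$, the failure probabilities are as follows.

| Contract | Binding bribes | Revocable bribes |
|---|---|---|
| Tas–Boneh | $\frac{p_0}{m\Delta}$ [1] | $\ge\frac{p_0-\Delta}{(m-1)\Delta}$ |
| Ours, $T$ slots | $\frac{p_0}{m\Delta}$ | $\le\big(\frac{p_0}{(m-1)\Delta}\big)^T$ |
| Any $T$-slot contract without rewards | $\ge\frac{p_0}{mp_s}$ | $\ge\big(\frac{p_0-\Delta}{(m-1)\Delta}\big)^T$ |

The last row covers randomized, asymmetric and interactive contracts. Its binding entry also covers contracts that pay rewards out of slashed collateral, so the amplification is impossible against binding bribes. It does survive promises that are backed by bounded deposits.

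As in [1], actions within a slot are simultaneous, and $p_0$ bounds the adversary's spending in every execution. Our amplification bounds use both assumptions.

We prove two further results.

- *Risk-averse nodes.* We give a closed form for the failure probability under binding bribes, for every utility with nonincreasing absolute risk aversion. This includes the utilities $x^\nu$ of [1]. For those utilities we also bound the optimum under revocable bribes from both sides, within a constant factor per slot, when $p_w\le p_s/e$ and $2p_s\le p_0\le mp_s$.
- *Rewards.* Consider risk-neutral nodes and revocable bribes. The critical budget, below which self-financing contracts can make failure arbitrarily unlikely, is $(m-1)(Np_s/k-p_w)$ if $kp_w\le p_s$. In general it is within a factor $p_s/\Delta$ of this value.

**Related work.** The Chainlink 2.0 whitepaper [2] proposed paying slashed stake to a reporting node, which makes the cost of bribery quadratic. Mouallem, Breidenbach, Eyal and Juels [3] analyze this idea for alerting, which is the case $k=1$, $f=0$, $p_w=0$. They obtain bribery resistance $N(N-1)p_s$ and an upper bound of $N^2p_s$. In their simultaneous game, nodes randomize independently given fixed offers, and the bound on the expected bribe is linear in the attack probability. Our critical budget reduces to their figure in that case. It applies to every $k$ and to correlated attacks, and below it the failure probability decays exponentially in $T$.

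Marsh and Ranchal-Pedrosa [4] find optimal externally funded bounties for threshold tasks without slashing. Bahrani, Neuder and Weinberg [5] optimize the procurement of a proof in the presence of Byzantine provers.

Several of our ingredients are known. Pardoning only early defectors, and funding their rewards from the fines of the others, come from leniency programs in law enforcement [6,7]. An outside party that steers a game with payments and recommendations appears in $k$-implementation [8]. Hiding an unfavorable instruction among favorable ones is the basic device of Bayesian persuasion [9]. Our attack with binding bribes extends the lottery of [1].

**Evaluation.** With the parameters of [1] and risk-neutral nodes, a failure probability of $0.1\%$ costs about $3{,}200$ ETH against their contract, with either kind of bribe. With revocable bribes, the cost against our contract exceeds $101{,}000$ ETH for two slots and $1.6$ million ETH for ten.

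## 2 Model

We study the on-chain game that starts when a query reaches the contract. This is the game for which [1] defines security-optimality. We treat the cryptography and the chain as ideal.

**Notation.** There are $n=N-f\ge k$ rational nodes, so $m=n-k+1$. We assume $0<p_w<p_s$. All results on revocable bribes assume $m\ge2$. Sums over $i$ range over the rational nodes unless stated otherwise.

**Actions, Payoffs, and the Game.** A *$T$-slot contract* is a finite protocol that closes after at most $T$ slots. In each slot all nodes act simultaneously, and the posted clues become public at the end of the slot. A node may post its own clue, at most once and at cost $p_w$. It may also send the contract a message from a finite set. The contract may toss coins and send messages.

On closing, the contract pays $h_i\ge-p_s$ to node $i$ and $h_{\mathcal V}$ to the client. A *slashing function*, the object studied in [1], is a deterministic one-slot contract without messages.

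Each node starts with $C=p_s+p_w$ coins. If the adversary pays it $y_i$, its final wealth is
$$C+h_i-p_w\mathbf 1[i\text{ posts}]+y_i .$$
Rational nodes maximize the expectation of a common utility $U$ of final wealth. We assume that $U$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $U'>0\ge U''$.

The nodes are *risk-neutral* if $U(x)=x$. We call $U$ *DARA* if its absolute risk aversion $\rho=-U''/U'$ is nonincreasing. Every $x^\nu$ with $0<\nu\le1$ is DARA.

**Environment and the Adversary.** The adversary chooses $f$ Byzantine nodes and commits to a finite randomized strategy, which the rational nodes know. It may send them private signals before each slot. Its actions in a slot cannot depend on the actions of others in that slot. It bribes in one of two ways.

- *Binding.* It offers amounts $b_i\ge0$ with $\sum_i b_i\le p_0$, which the nodes accept or reject simultaneously. A node that accepts receives $b_i$ and is controlled by the adversary from then on. As in [1], the adversary's plan may depend on who accepted.
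- *Revocable.* Nodes choose their own actions. At the end, the adversary pays amounts $y_i\ge0$ that may depend on its coins and on the whole execution. Every execution satisfies $\sum_i y_i\le p_0$.

The binding adversary is that of [1], with signals made explicit. Our binding attack uses them only to announce a coin.

For risk-neutral nodes, we also allow revocable bribes with *deposits $D$*. The adversary names amounts $d_i\ge0$ with $\sum_i d_i\le D$, and each node decides before slot 1 whether to lodge $d_i$. For a node that does, the constraint $y_i\ge0$ becomes $y_i\ge-d_i$. Unless deposits are mentioned, $D=0$.

**Security.** The query *fails* if the contract closes with fewer than $k$ clues. For a contract $\Gamma$, let $q_{\rm bind}(\Gamma)$ and $q_{\rm rev}(\Gamma)$ be the supremum of the failure probability over all adversaries of the given kind with budget $p_0$, and over all Nash equilibria among the rational nodes.

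We use Nash's theorem [10]: every finite game has a mixed equilibrium that is invariant under all symmetries of the game.

## 3 The Optimal Contract

| Parameter | Explanation |
|---|---|
| $T\ge1$ | Maximum number of slots |
| $\epsilon\in(0,\Delta]$ | Extra fine for missing a query that is answered in slot 1 |
| $L\in(0,\Delta]$ | Fine for posting late without a pardon |
| $R\ge0$ | Reward attached to a pardon |
| $p_{\rm comp}\in(0,p_s)$ | Compensation for the client |

Let $n_t$ be the number of clues posted in slots $1,\dots,t$. The contract $\Gamma_T(L,R)$ closes after the first slot with $n_t\ge k$, or after slot $T$. It pays the client $p_{\rm comp}$ if the query fails, and nothing otherwise.

If $n_1\ge k$, then $h_i=0$ for the nodes that posted and $h_i=-p_w-\epsilon$ for the others.

If $n_1<k$, call a node *pardoned* if it posted in a slot $t$ with $n_t\le k$, and set
$$
h_i=\begin{cases}
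R&\text{if $i$ is pardoned,}\\
-L&\text{if $i$ posted and is not pardoned,}\\
-L-p_w&\text{if $i$ did not post and the query is answered,}\\
-p_s&\text{if $i$ did not post and the query fails.}
\end{cases}
$$
Before bribes, the node's wealth in these four cases is $p_s+R$, $p_s-L$, $p_s-L$ and $p_w$.

Our main contract is $\Gamma_T=\Gamma_T(\Delta,0)$. The contract of [1] is $\Gamma_1$.

The limit on pardons drives the analysis. If every late node were pardoned, waiting would be free. If none were, a late node would have nothing left to lose. Under our rule, a silent node can claim a pardon whenever the attack is about to survive another slot. Yet the adversary cannot obtain pardons for all its nodes by calling off the attack.

## 4 Analysis

Section 4.1 lists the properties of contracts that we use. Section 4.2 states the main theorem and the results behind it. Section 4.3 treats contracts with rewards.

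### 4.1 Contract Properties

A contract is *self-financing* if every execution satisfies $\sum_{i=1}^Nh_i\le0$ and $h_{\mathcal V}+\sum_{i=1}^Nh_i\le0$. The axioms of [1] take the following form.

- *A1: Symmetry.* The contract is invariant under permutations of the nodes.
- *A2: No Reward.* It is self-financing, and $h_i\le0$ always.
- *A3: Security Under No Attack.* Without bribes or signals, the failure probability is zero in every equilibrium, whatever the Byzantine nodes do.
- *A4: $B$-Minimal Punishment.* If $k$ clues arrive in the first slot, then $h_i\ge-B$ for all $i$.

In [1], A3 is stated for a larger game that includes the client, and that version implies ours. Indeed, a failing on-chain equilibrium extends to the larger game: the nodes stay silent on the network, and the client plays a best response that ignores network messages.

### 4.2 Analysis of the Optimal Contract

**Theorem 1.** *Suppose the nodes are risk-neutral, $m\ge2$ and $p_0\le m\Delta$. For every $T\ge1$, the contract $\Gamma_T$ satisfies A1–A4 with $B=p_w+\epsilon$, and:*

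1. *$q_{\rm bind}(\Gamma_T)=\frac{p_0}{m\Delta}$. Every self-financing contract, with any number of slots, has $q_{\rm bind}\ge\frac{p_0}{mp_s}$.*
2. *$q_{\rm rev}(\Gamma_T)\le\big(\frac{p_0}{(m-1)\Delta}\big)^T$. If $p_0\ge\Delta$, every $T$-slot contract satisfying A2 has $q_{\rm rev}\ge\big(\frac{p_0-\Delta}{(m-1)\Delta}\big)^T$.*

Axioms A1, A2 and A4 can be read off the definition. Axiom A3 holds because, without bribes, posting in slot 1 is the only way to avoid a loss when the query fails; formally, it is the case $p_0=0$ of part 1. The two parts follow from Theorems 2–5, which are proved in Appendices A and B.

We start with binding bribes. For $w>p_w$ and $b\ge0$, define
$$
g_w(b)=\min\left\{1,\ \frac{U(w+b)-U(w)}{U(w+b)-U(p_w+b)}\right\}.
$$
For risk-neutral nodes, $g_{p_s}(b)=\min\{1,b/\Delta\}$ and $g_C(b)=\min\{1,b/p_s\}$.

**Theorem 2.** *If $U$ is DARA, then for all $T$, $L$ and $p_0$,*
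$$q_{\rm bind}(\Gamma_T(L,0))=g_{p_s}(p_0/m).$$

Take $T=1$, $U(x)=x^\nu$ and $p_0\le m\Delta$. The failure probability left undetermined in [1, Appendix C] is then
$$
q^*_{p_0,\nu}=\frac{(p_s+p_0/m)^\nu-p_s^\nu}{(p_s+p_0/m)^\nu-(p_w+p_0/m)^\nu}.
$$
Tas and Boneh obtained this expression as a lower bound, by splitting the budget equally among $m$ nodes. Theorem 2 shows that no other attack does better.

**Theorem 3.** *Let $U$ be DARA, and let $\Gamma$ be self-financing.*

1. *If $\Gamma$ is a slashing function satisfying A1 and A3, then $q_{\rm bind}(\Gamma)\ge g_{p_s}(p_0/m)$.*
2. *Let $\Gamma$ have any number of slots. If it satisfies A1, or it satisfies A2, or the nodes are risk-neutral, then $q_{\rm bind}(\Gamma)\ge g_C(p_0/m)$.*

Part 1 shows that the contract of [1] remains exactly security-optimal when its competitors may pay rewards. Part 2 shows that interaction and randomness are worth at most an extra $p_w$ of collateral per node.

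We now turn to revocable bribes.

**Theorem 4.** *For risk-neutral nodes and deposits $D\ge0$,*
$$
q_{\rm rev}(\Gamma_T)\le\frac{p_0}{m\Delta}\left(\frac{p_0+D}{(m-1)\Delta}\right)^{T-1}.
$$
*For $U(x)=x^\nu$ with $0<\nu\le1$, no deposits, $p_w\le p_s/e$ and $L=(1-1/e)p_s$,*
$$
q_{\rm rev}(\Gamma_T(L,0))\le\left(\frac{e\,p_0}{(m-1)p_s}\right)^{T}.
$$

The proof conditions on the attack having reached slot $t$. If it survives that slot too, then at least $m-1$ rational nodes pass up a pardon and never receive one. The budget must cover this loss in conditional expectation, however unlikely it was to reach slot $t$.

**Theorem 5.** *Let $j$ be an integer with $1\le j<m$, and let $x\in(0,1]$ satisfy*
$$
x<\frac{j}{m-j}\cdot\frac{U(p_w+p_0/j)-U(p_s)}{U(p_s)-U(p_w)}. \tag{1}
$$
*There is an adversary with revocable bribes against which every $T$-slot contract satisfying A2 fails with probability at least $x^T$, in every Nash equilibrium.*

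For risk-neutral nodes and $j=1$, the right side of (1) is $(p_0-\Delta)/((m-1)\Delta)$. Letting $x$ approach it gives the lower bound in Theorem 1(2).

*Remark 1.* Fix $q\in(0,1)$ and risk-neutral nodes. Making $\Gamma_T$ fail with probability $q$ by revocable bribes requires $p_0\ge(m-1)\Delta q^{1/T}$. Any budget above $(m-1)\Delta q^{1/T}+\Delta$ achieves this against every $T$-slot contract without rewards. The gap is less than the collateral of one node.

*Remark 2.* Let $U(x)=x^\nu$ and $2p_s\le p_0\le mp_s$. Take $j=\lfloor p_0/(2p_s)\rfloor$, so that $p_0/(4p_s)\le j\le m/2$. The second factor in (1) is at least $2^\nu-1$. Hence every $T$-slot contract without rewards has
$$q_{\rm rev}\ge\left(\frac{(2^\nu-1)\,p_0}{4mp_s}\right)^T .$$
This matches Theorem 4 up to a factor per slot that depends only on $\nu$.

### 4.3 Contracts with Rewards

Without rewards, a budget above $m\Delta$ forces failure, since the adversary can pay each of $m$ nodes more than $\Delta$ for silence. Against revocable bribes, rewards raise this limit by a factor of about $N/k$, and no further.

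Let $p_{\rm crit}$ be the supremum of the budgets $p_0$ for which self-financing contracts, with arbitrarily many slots, can make $q_{\rm rev}$ arbitrarily small.

**Theorem 6.** *For risk-neutral nodes and $m\ge 2$,*
$$
(m-1)\frac{N\Delta}{k}\ \le\ p_{\rm crit}\ \le\ (m-1)\left(\frac{Np_s}{k}-p_w\right),
$$
*with equality on the right if $kp_w\le p_s$.*

*More precisely, let $R=(N-k)p_s/k$ if $kp_w\le p_s$, and $R=(N-k)\Delta/k$ otherwise. Then $\Gamma_T(\Delta,R)$ is self-financing, and with deposits $D$ it satisfies*
$$
q_{\rm rev}\le\left(\frac{p_0+D}{(m-1)(\Delta+R)}\right)^{T-1}. \tag{2}
$$

The proof is in Appendix C. We do not claim the guarantee of Theorem 2 when $R>0$.

## 5 Evaluation

We use the parameters of [1]: $N=300{,}000$, $m=100{,}000$, $p_s=32$ ETH and $p_w=0.0226$ ETH. The table gives the budget needed for a failure probability of $10^{-3}$ against $\Gamma_T$, with risk-neutral nodes and revocable bribes.

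| $T$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Lower bound on $p_0$ (ETH) | 3,197 | 101,120 | 319,770 | 1,602,650 |

Each entry is within $33$ ETH of the best possible for $T$ slots without rewards. With the budget fixed at $3{,}197$ ETH, the failure probability is at most $10^{-3T}$.

For binding bribes and $\nu=0.8$, $0.5$ and $0.1$, Table 2 of [1] places the required budget in intervals that start at about $3{,}200$ ETH. By Theorem 2, the upper ends are exact: about $3{,}980$, $6{,}080$ and $13{,}260$ ETH. For risk-neutral nodes, no self-financing contract raises the cost of a binding attack by more than a factor $p_s/\Delta<1.001$.

With rewards and $k=100{,}000$, the critical budget is about $9.6$ million ETH. The rational nodes together own about $6.4$ million ETH. Even if each lodges a deposit equal to its entire wealth, (2) bounds the failure probability by $0.67^{T-1}$ at a budget of $3{,}197$ ETH.

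## 6 Discussion and Future Work

**Simultaneous slots.** If Byzantine nodes could see pending clues, they might post in the same slot and push the count above $k$, denying a pardon. A deployment must therefore hide actions until the slot ends. Ways to realize simultaneous moves on a blockchain are studied in [3].

**Late punishments.** For the same first-slot actions, $\Gamma_T$ never fines a node more than $\Gamma_1$ does. It does impose large fines when a query is answered late. We have not determined the smallest late fines that permit amplification.

**Budgets and deposits.** Our bounds concern the coins that the adversary can pay in one execution. A richer adversary that attacks rarely can keep its expected spending small. We also do not know whether the dependence on $D$ in Theorem 4 is optimal.

## A Proofs of Theorems 2 and 3

Write $g=g_{p_s}$. For $b\in[0,\Delta]$, the fraction defining $g(b)$ is at most $1$. The function $g$ is continuous, with $g(0)=0$ and $g(b)=1$ for $b\ge\Delta$.

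**Lemma 1.** *If $U$ is DARA, then $g(b)/b$ is nondecreasing on $(0,\Delta]$.*

*Proof.* We have $g(b)/b=F(b)/H(b)$, where
$$F(b)=\int_0^1U'(p_s+\theta b)\,d\theta,\qquad H(b)=\int_{p_w+b}^{p_s+b}U'(z)\,dz .$$
For an interval $I$, let $\bar\rho(I)=\int_I\rho U'\big/\int_IU'$. Since $U''=-\rho U'\le0$ and $\theta\le1$,
$$
\frac{F'(b)}{F(b)}\ge-\bar\rho([p_s,p_s+b]),\qquad
\frac{H'(b)}{H(b)}=-\bar\rho([p_w+b,p_s+b]).
$$
As $p_w+b\le p_s$, the second interval extends the first to the left. Since $\rho$ is nonincreasing, its average over the second is at least its average over the first. Hence $(\log(F/H))'\ge0$. ∎

The next lemma turns an honest equilibrium into an attack. The *honest game* of a contract has $N$ rational nodes and no adversary.

**Lemma 2.** *Let $\sigma$ be a Nash equilibrium of the honest game of $\Gamma$, with final wealths $W_i$. Let $M$ be a set of $m$ nodes, and let $q\in[0,1]$. Suppose that bribes $b_i\ge0$ of total at most $p_0$ satisfy*
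$$
qU(p_w+b_i)+(1-q)\,\mathbb E\,U(W_i+b_i)\ge\mathbb E\,U(W_i)\qquad(i\in M). \tag{3}
$$
*Then $q_{\rm bind}(\Gamma)\ge q$.*

*If $U$ is DARA, $w>p_w$ and $\mathbb EW_i\le w$ for all $i\in M$, then (3) holds with $b_i=p_0/m$ and $q=g_w(p_0/m)$.*

*Proof.* The adversary corrupts $f$ nodes outside $M$ and offers $b_i$ to each $i\in M$. If all accept, it announces "attack" with probability $q$ and "no attack" otherwise. If anyone rejects, it announces "no attack". After "no attack", each controlled node plays its part of $\sigma$. After "attack", the controlled nodes never post.

Consider the following profile. The nodes of $M$ accept. After "no attack", every free node plays $\sigma$. After "attack", the $k-1$ free nodes play an equilibrium of the finite game that remains.

Nodes outside $M$ best respond after either announcement. A node of $M$ that rejects faces $\sigma_{-i}$, and so gets at most $\mathbb EU(W_i)$. By accepting, it gets at least the left side of (3), since a silent node keeps at least $C-p_s=p_w$. The profile is therefore an equilibrium, and it fails whenever "attack" is announced.

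For the last claim, let $b=p_0/m$ and $\varphi(z)=U(z)-(1-q)U(z+b)$. Both $U'$ and $-U''=\rho U'$ are nonnegative and nonincreasing. Hence $\varphi$ is nondecreasing and concave, and Jensen's inequality gives $\mathbb E\varphi(W_i)\le\varphi(w)$. The definition of $q=g_w(b)$ gives $\varphi(w)\le qU(p_w+b)$. Together these are (3). ∎

*Proof of Theorem 2.* When $R=0$, wealth before bribes is at most $p_s$, and posting in slot 1 guarantees $p_s$. So it is an equilibrium of the honest game for all nodes to post in slot 1. Lemma 2 with $w=p_s$ gives the lower bound.

For the upper bound, we may assume $p_0/m<\Delta$. Fix an adversary and an equilibrium with failure probability $q>0$. Let $q_i\le q$ be the probability that the query fails and node $i$ does not post. Every failure has at least $m$ silent rational nodes, so $\sum_iq_i\ge mq$.

Node $i$ could reject its bribe and post in slot 1. Therefore
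$$U(p_s)\le q_iU(p_w+b_i)+(1-q_i)U(p_s+b_i),$$
which gives $q_i\le g(b_i)$. This participation constraint is the one used in [1].

Choose $b^*\in(0,\Delta]$ with $g(b^*)=q$. Then $q_i\le qb_i/b^*$ for every $i$. If $b_i\le b^*$, this follows from Lemma 1. Otherwise it follows from $q_i\le q$.

Summing over $i$ gives $mq\le qp_0/b^*$, so $b^*\le p_0/m$. By Lemma 1, $g$ is increasing on $[0,\Delta]$. Hence $q\le g(p_0/m)$. ∎

*Proof of Theorem 3.* For part 1, fix $\eta\in(0,1)$ and offer no bribes. Let the Byzantine nodes all stay silent with probability $\eta$, and all post otherwise. By A1, the rational nodes have an equilibrium in which each posts independently with the same probability $r$. If $r<1$, then nobody posts with probability at least $\eta(1-r)^n>0$, which contradicts A3. Hence $r=1$.

Letting $\eta\to0$ shows that posting is a best response when all other nodes post. By symmetry, "all post" is an equilibrium of the honest game. In it the payments $h_i$ are equal and have a nonpositive sum, so $W_i\le p_s$. Now apply Lemma 2 with $w=p_s$.

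For part 2, note that self-financing gives $\sum_{i=1}^N\mathbb EW_i\le NC$. Under A1, take a symmetric equilibrium of the honest game; then $\mathbb EW_i\le C$ for all $i$. Under A2, we have $W_i\le C$ in any equilibrium. In both cases, apply Lemma 2 with $w=C$.

For risk-neutral nodes, take any equilibrium, and let $M$ consist of the $m$ nodes with the smallest $\mathbb EW_i$. A node can always stay silent, so $\mathbb EW_i\ge p_w$. Set $q=\min\{1,p_0/(mp_s)\}$ and $b_i=q(\mathbb EW_i-p_w)$. Then (3) holds with equality, and
$$\sum_{i\in M}b_i\le qm(C-p_w)\le p_0 . \qquad∎$$

## B Proofs of Theorems 4 and 5

Fix $\Gamma_T(L,R)$, an adversary with revocable bribes, and a Nash equilibrium. Let $A_t$ be the event that fewer than $k$ clues are posted by the end of slot $t$, and let $S_t=\Pr[A_t]$. The failure probability is $S_T$. Set
$$\gamma=U(p_s+R)-U(p_s-L),\qquad\lambda=U'(p_s-L).$$

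**Lemma 3.** *Suppose that $D=0$ or that the nodes are risk-neutral. For $2\le t\le T$,*
$$\gamma\big((m-1)S_t+S_T\big)\le\lambda(p_0+D)S_{t-1}. \tag{4}$$
*If $R=0$, then also*
$$\gamma\big((m-1)S_1+S_T\big)\le\lambda p_0. \tag{5}$$

*Proof.* Let $P_i$ be the event that node $i$ is pardoned. At most $k$ nodes are pardoned, and at most $k-1$ if the query fails. Since $n-k=m-1$ and $A_T\subseteq A_t$,
$$\sum_i\Pr[A_t\setminus P_i]\ge(m-1)S_t+S_T\qquad(1\le t\le T). \tag{6}$$

We also use the inequality $U(w+y)\le U(w)+\lambda y$ for $w\ge p_s-L$. It holds for $y\ge0$ by concavity, and for all $y$ if the nodes are risk-neutral.

Fix $t\ge2$ and a rational node $i$. Consider the following deviation. Node $i$ follows its equilibrium strategy, except that it posts in slot $t$ if the contract is open and it has not yet posted. Run the equilibrium and the deviation with the same random coins. All events and payments below refer to the equilibrium run.

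The two runs agree outside the event
$$E_i=A_{t-1}\cap\{i\text{ has not posted by the end of slot }t\}.$$
On $E_i$, the other nodes act identically in both runs through slot $t$, because actions within a slot are simultaneous. So the deviation raises $n_t$ by exactly one.

If $A_t$ occurs, the new count is at most $k$, and the deviator is pardoned. Otherwise its wealth before bribes is $p_s-L$. In either case the adversary can take at most $d_i$ from it. Thus, on $E_i$, the deviation yields utility at least
$$U(p_s-L)+\gamma\mathbf 1[A_t]-\lambda d_i .$$
On $E_i$, the equilibrium yields utility at most
$$U(p_s-L)+\gamma\mathbf 1[P_i]+\lambda y_i ,$$
since $n_1<k$ there, and an unpardoned node has wealth at most $p_s-L$ before bribes.

We make two observations. First, $E_i\cap P_i\subseteq A_t$, because a node can post after slot $t$ only if the contract is still open. Second, $A_t\setminus P_i\subseteq E_i$, because on $A_t$ every node that has posted by slot $t$ is pardoned. Therefore
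$$\mathbf 1[E_i]\big(\mathbf 1[A_t]-\mathbf 1[P_i]\big)=\mathbf 1[A_t\setminus P_i].$$
The deviation is not profitable, and $y_i+d_i\ge0$. Hence
$$
\gamma\Pr[A_t\setminus P_i]\le\lambda\,\mathbb E\big[(y_i+d_i)\mathbf 1[E_i]\big]\le\lambda\,\mathbb E\big[(y_i+d_i)\mathbf 1[A_{t-1}]\big].
$$
In every execution, $\sum_i(y_i+d_i)\le p_0+D$. Summing over $i$ and applying (6) proves (4).

Now let $R=0$. A node that lodges no deposit and posts in slot 1 gets at least $U(p_s)$. Its utility in the equilibrium run is at most
$$U(p_s)-\gamma\mathbf 1[A_1\setminus P_i]+\lambda y_i .$$
Hence $\gamma\Pr[A_1\setminus P_i]\le\lambda\,\mathbb Ey_i$. Summing over $i$ and applying (6) proves (5). ∎

*Proof of Theorem 4.* Apply Lemma 3 with $R=0$. For $t<T$, drop the term $S_T$ on the left. For $t=T$, the left side is $\gamma mS_T$. Chaining the inequalities gives
$$
S_T\le\frac{\lambda p_0}{m\gamma}\left(\frac{\lambda(p_0+D)}{(m-1)\gamma}\right)^{T-1}.
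$$
For risk-neutral nodes and $L=\Delta$, we have $\lambda/\gamma=1/\Delta$. For $U(x)=x^\nu$ and $p_s-L=p_s/e$, we have
$$\frac\lambda\gamma=\frac{e\,\nu}{(e^\nu-1)\,p_s}\le\frac e{p_s}. \qquad∎$$

*Proof of Theorem 5.* The Byzantine nodes never post. The adversary fixes a set $M$ of $m$ rational nodes. It secretly and independently draws

- a uniformly random subset $J\subseteq M$ of size $j$, and
- a time $\tau\in\{1,\dots,T+1\}$ with $\Pr[\tau>t]=x^t$ for $0\le t\le T$.

Before slot $t$, it tells node $i\in M$ to *wait* if $t<\tau$, or if $t=\tau$ and $i\in J$. Otherwise it tells the node that it is free. At the end, it pays $p_0/j$ to each node of $J$ that never posted in a slot in which it was told to wait. It makes no other payments.

The game is finite, so it has a Nash equilibrium. Fix any equilibrium, a node $i\in M$ and a slot $t$. Let $E$ be the event that $i$ is told to wait in slot $t$ but posts in that slot. We claim that $\Pr[E]=0$.

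Suppose otherwise. The event $E$ implies $\tau\ge t$. Conditioned on $\tau\ge t$, every earlier signal to $M$ was "wait". So the execution up to the signals of slot $t$, together with the coins of node $i$, is conditionally independent of $(\tau,J)$. These data determine whether $i$ would post if told to wait. Hence
$$
\Pr[i\in J\mid E]=\frac{j/m}{x+(1-x)j/m}=\frac{j}{j+x(m-j)}=:\theta .
$$

On $E$, node $i$ pays $p_w$ and receives no bribe. By A2, its utility is at most $U(p_s)$.

The node knows that $E$ is about to occur before it posts. It can therefore deviate on $E$ by never posting. Its conditional expected utility is then at least
$$\theta\,U(p_w+p_0/j)+(1-\theta)\,U(p_w).$$
By (1), this exceeds $U(p_s)$. The deviation is profitable, which proves the claim.

With probability $x^T$ we have $\tau=T+1$. In that case, almost surely no node of $M$ posts. Then $m+f=N-k+1$ nodes are silent, and the query fails. ∎

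## C Proof of Theorem 6

**The contract.** Both choices of $R$ satisfy
$$kR\le(N-k)p_s\qquad\text{and}\qquad(k-1)R\le(N-k)\Delta .$$
For the second inequality, note that $kp_w\le p_s$ implies $(k-1)p_s/k\le\Delta$.

We check that $\Gamma_T(\Delta,R)$ is self-financing. This is clear when $n_1\ge k$. Otherwise there are three cases.

- *The contract closes with exactly $k$ clues.* It pays $kR$ and collects $(N-k)p_s$.
- *It closes with more than $k$ clues.* It pays at most $(k-1)R$ and collects at least $(N-k+1)\Delta$.
- *The query fails.* It pays at most $(k-1)R+p_{\rm comp}$ and collects at least $(N-k+1)p_s$.

In each case it pays no more than it collects.

Inequality (4), with $\gamma=\Delta+R$, $\lambda=1$ and $S_1\le1$, gives (2). The value of $\Delta+R$ is $Np_s/k-p_w$ for the first choice of $R$, and $N\Delta/k$ for the second. The first value is at least the second. Letting $T\to\infty$ with $D=0$ proves both lower bounds on $p_{\rm crit}$.

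**The attack.** Let $\pi=Np_s/k-p_w$, and suppose $b=p_0/(m-1)>\pi$. We show that every self-financing contract fails with probability at least a positive constant that depends on neither the contract nor $T$.

Let $K=Np_s+p_w$, and choose $\eta\in(0,1)$ such that
$$\frac{nK\eta}{1-\eta}=\frac{k(b-\pi)}2 .$$
The Byzantine nodes never post, and the adversary proceeds as follows.

- With probability $\eta$, it *marks* a uniformly random rational node and tells only that node. It pays the marked node $p_0$ if that node never posts, and it pays nobody else.
- Otherwise it marks nobody. If the query is answered, it pays $b$ to every rational node that did not post. There are at most $n-k=m-1$ such nodes, so the budget suffices. If the query fails, it pays nothing.

Fix an equilibrium. We use the subscript $0$ to condition on nobody being marked, and the subscript $i$ to condition on $i$ being marked. Let $q_0$ and $q_i$ be the corresponding failure probabilities.

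Put $c_i=h_i+p_s-p_w\mathbf 1[i\text{ posts}]$, so that the wealth of node $i$ is $p_w+c_i+y_i$. All $N$ terms $h_i+p_s$ are nonnegative, and their sum is at most $Np_s$. Hence $-p_w\le c_i\le Np_s$, and $c_i\ge0$ if $i$ does not post.

A marked node can guarantee $c_i+y_i\ge p_0$ by never posting. Therefore
$$\mathbb E_i[c_i]\ge p_0\Pr\nolimits_i[i\text{ posts}]\ge b\Pr\nolimits_i[i\text{ posts}]. \tag{7}$$

Now let node $i$, when unmarked, deviate by behaving as if it were marked. If nobody is marked, the on-chain execution then has the law $\Pr_i$, since neither the other nodes nor the contract see the mark. By (7), the expectation of $c_i+y_i$ in this case is at least
$$\mathbb E_i[c_i]+b\big(\Pr\nolimits_i[i\text{ does not post}]-q_i\big)\ge b(1-q_i).$$
If another node is marked, which has probability at most $\eta$, the deviation loses at most $K$. Since the deviation is not profitable,
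$$\mathbb E_0[c_i+y_i]\ge b(1-q_i)-\frac{K\eta}{1-\eta}. \tag{8}$$

We next bound the total from above when nobody is marked. If the query is answered, at least $k$ rational nodes pay $p_w$, so
$$\sum_i(c_i+y_i)\le Np_s-kp_w+(m-1)b=k\pi+(n-k)b .$$
If the query fails, the sum is at most $Np_s=k\pi+kp_w$. Thus
$$\sum_i\mathbb E_0[c_i+y_i]\le k\pi+(n-k)b+kp_wq_0 .$$

Summing (8) over the $n$ rational nodes and comparing the two bounds gives
$$b\sum_iq_i+kp_wq_0\ge k(b-\pi)-\frac{nK\eta}{1-\eta}=\frac{k(b-\pi)}2 .$$
The overall failure probability is $q=(1-\eta)q_0+\frac\eta n\sum_iq_i$. Hence $\sum_iq_i\le nq/\eta$ and $q_0\le q/(1-\eta)$, and so
$$q\ge\frac{k(b-\pi)}{2\left(bn/\eta+kp_w/(1-\eta)\right)}>0 .$$
This bound depends on neither the contract nor $T$. Therefore $p_{\rm crit}\le(m-1)\pi$. ∎
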